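# THE PRICE OF MANY ACTIONS IN SMOOTH BELLMAN FIXED POINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth Bellman equation can be solved at one state with $\varepsilon^{-2}\exp(O((\log\log(1/\varepsilon))^2))$ simulator queries, provided every structural parameter is held fixed. We remove both the overhead and the proviso. Our upper and lower bounds hold simultaneously for all action counts $K$, smoothness constants, contraction factors, accuracies and confidence levels. They are given by one explicit function, up to a polylogarithmic rescaling of $K$ and rescalings that depend only on the contraction factor. When the parameters other than $K$ are fixed, the minimax cost is
$$\varepsilon^{-2}\log(1/\delta)\cdot K^{\log_2\log\min\{K,1/\varepsilon\}+O(1)}.$$
The rate is therefore exactly quadratic for each $K$, yet no algorithm is polynomial in $K$ and $1/\varepsilon$ jointly. The upper bound allows signed gradients and rewards of finite variance, and its budget is deterministic. The lower bound nests secret-sharing schemes inside entropy-regularized decision processes with convex policy constraints.

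## 1 Introduction

A planner with a simulator evaluates an action by sampling successor states and estimating their values. Each value is a nonlinear function of $K$ further action values, so the work can branch at every step. Smoothness limits this branching: once the $K$ values are roughly known, the nonlinearity can be replaced by a tangent, and a tangent can be evaluated by sampling one action.

SmoothCruiser (Grill et al., 2019) used this observation to reach cost $\widetilde O(\varepsilon^{-4})$. Anonymous (2027, Theorem 1) lowered the cost to
$$\varepsilon^{-2}\exp\big(O([\log(1+\log(1/\varepsilon))]^2+1)\big)\,[1+\log(1/\delta)]$$
for backups with signed gradients. That paper asks whether the overhead can be removed, and it excludes growing action counts and growing curvature from its scope. The exclusion matters. Its bound contains a power of $\log(1/\varepsilon)$ whose exponent grows like $\log K$, and one would like to know whether such a factor is necessary.

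We answer both questions. For fixed discount, gradient, curvature and reward bounds, the minimax number of queries satisfies
$$N(\varepsilon,\delta)=\varepsilon^{-2}\log(1/\delta)\cdot K^{\log_2\log\min\{K,1/\varepsilon\}+O(1)} \tag{1}$$
uniformly in $K\ge2$, small $\varepsilon$, and $\delta\le1/4$. Up to a polynomial in $K$, the factor $(\log(1/\varepsilon))^{\log_2K}$ is thus unavoidable while $\varepsilon\ge1/K$. Below that accuracy it stops growing.

| Source | Backups | Cost at fixed parameters | Dependence on $K$ |
|---|---|---|---|
| Grill et al. (2019) | Smooth, monotone | $\widetilde O(\varepsilon^{-4})$ | Upper bound only |
| Beck et al. (2025) | Lipschitz | $O(\varepsilon^{-p})$, $p>2$ | Upper bound only |
| Anonymous (2027) | Smooth, signed | $\varepsilon^{-2}e^{O((\log\log(1/\varepsilon))^2)}$ | $K$ fixed |
| This paper | Smooth, signed | $\Theta(\varepsilon^{-2})$ | Two-sided bound (1) |

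*Table 1: Guarantees for one prescribed root at constant confidence.*

**Contributions.** Theorem 1 gives the two-sided bound, uniform in all parameters, from which (1) follows. Its algorithm pays a factor of about $K$ only when the attainable error is squared or, at coarse accuracy, contracted once. Its lower bound shows that each such factor must be paid, even by adaptive algorithms charged in expectation. Corollary 2 draws the consequences for fixed, strong and weak curvature.

## 2 Related work

The closest work is Anonymous (2027), whose model we adopt. The use of a tangent at an estimate of square-root accuracy comes from Grill et al. (2019). Signed action sampling, and multilevel differences of such corrections, appear in Anonymous (2027). The differences there have second moment of the order of the bias. Ours have second moment of the order of the squared bias.

Beck et al. (2025) introduced the multilevel fixed-point recursion that we adapt at coarse accuracy. Syed and Wang (2023) obtain quadratic expected cost at fixed nesting depth, and Dam (2026) develops second-order planning with optimal-transport smoothing. For the unconstrained soft maximum, Meunier et al. (2025) obtain, under their contraction hypotheses, bounds that do not involve the number of actions. Our lower bound shows that smoothness alone cannot give such a result. For unregularized planning, lower bounds that multiply over action choices appear in Kearns et al. (1999), Bubeck and Munos (2010) and Belomestny (2026a,b). They hide one good action sequence. Our instances spread the hidden information over many actions, which keeps the curvature bounded as $K$ grows.

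Several standard tools enter the proofs. The upper bound uses the view of policy iteration as Newton's method (Puterman and Brumelle, 1979), the performance-difference identity (Kakade and Langford, 2002), and multilevel allocation (Giles, 2015). The allocation is randomized as in Rhee and Glynn (2015), with Poisson counts as in Nguyen (2026). The lower bound uses secret sharing from linear codes (Shamir, 1979; Massey, 1993), composition of sharing schemes (Benaloh and Leichter, 1988), and the greedy argument of Varshamov (1957).

## 3 Problem, planning interpretation, and main result

### 3.1 Oracle model and normalization

The state space is an arbitrary measurable space, and there are $K$ actions. Querying any pair $(s,a)$ produces a fresh sample $(r,S')$ with $\mathbb E r^2\le R^2$. This includes the case $|r|\le R$. Write $\|\cdot\|$ for the supremum norm. The backups $F_s:\mathbb R^K\to\mathbb R$ are known, jointly measurable and differentiable, and
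$$F_s(0)=0,\qquad\|\nabla F_s(q)\|_1\le G,\qquad|F_s(y)-\ell_{s,q}(y)|\le\tfrac L2\|y-q\|^2, \tag{2}$$
where $\ell_{s,q}(y)=F_s(q)+\nabla F_s(q)\cdot(y-q)$. The discount $\beta$ satisfies $\alpha:=\beta G\in(0,1)$. Only queries are charged.

Replace $r$ by $r/R$ and $F_s(q)$ by $F_s(Rq)/(GR)$. This invertible change gives $G=R=1$, discount $\alpha$, and smoothness constant
$$\lambda=LR/G.$$
We use these units throughout, so action-value errors are measured in multiples of $R$. The target is the unique bounded solution of
$$Q^\star(s,a)=\mathbb E[r+\alpha F_{S'}(Q^\star_{S'})\mid s,a],\qquad V^\star(s)=F_s(Q^\star_s).$$
It satisfies $\|Q^\star\|\le H:=1/(1-\alpha)$. Let $N(\varepsilon,\delta)$ be the least deterministic budget that suffices, in every model with parameters $(K,\lambda,\alpha)$, to estimate a prescribed $Q^\star(s,a)$ within $\varepsilon$ with probability at least $1-\delta$.

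As observed in Anonymous (2027), condition (2) implies
$$\|\nabla F_s(q)-\nabla F_s(q')\|_1\le3\lambda\|q-q'\|. \tag{3}$$
To see this, take any $v$ with $\|v\|=\|q-q'\|$. Combining the remainders from $q$ to $q'+v$, from $q$ to $q'$, and from $q'$ to $q'+v$ bounds $|(\nabla F_s(q)-\nabla F_s(q'))\cdot v|$ by $3\lambda\|v\|^2$.

### 3.2 Entropy regularization with policy constraints

Let $\Pi$ be a nonempty polytope of action distributions, and let $\mathcal H$ denote Shannon entropy. The *constrained entropy backup* at temperature $1/\lambda$ is
$$F(q)=\max_{\pi\in\Pi}\{\pi\cdot q+\mathcal H(\pi)/\lambda\}-\max_{\pi\in\Pi}\mathcal H(\pi)/\lambda. \tag{4}$$
It describes regularized planning (Geist et al., 2019) in which the policy at each state obeys known linear constraints.

Negative entropy is $1$-strongly convex in $\ell_1$. By Nesterov (2005, Theorem 1), $F$ is therefore differentiable, its gradient is the maximizing policy, and this gradient is $\lambda$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence (4) satisfies (2) with $G=1$ and $L=\lambda$, whatever $K$ and $\Pi$ are. Taking $\Pi$ to be the point mass at the first action gives $F(q)=q_1$.

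### 3.3 Main guarantee

Define a decreasing sequence of scales $t_j=t_j(\lambda)$ and a cost function by
$$t_0=1,\qquad t_{j+1}=\alpha t_j\min\{1,\lambda t_j\},\qquad \Phi(k,\lambda,\varepsilon)=\max_{j:\,t_j\ge\varepsilon}\ k^j\Big(\frac{t_j}{\varepsilon}\Big)^2 \tag{5}$$
for $k>0$ and $0<\varepsilon\le1$. Informally, $t_j$ is the largest effect that can be hidden behind $j$ layers of full branching. Measuring it takes $(t_j/\varepsilon)^2$ samples, each of cost $K^j$. Put $\mathcal L=1+\log K$.

**Theorem 1.** *There is a universal constant $c_0$ such that the following holds with $C_\alpha=[\alpha(1-\alpha)]^{-c_0}$ and $\Lambda=C_\alpha\mathcal L^3$. For all $K\ge1$, $\lambda>0$, $\alpha\in(0,1)$, $0<\varepsilon\le1/C_\alpha$ and $0<\delta\le1/4$,*
$$\Phi\Big(\frac K\Lambda,\frac{\lambda}{C_\alpha},C_\alpha\varepsilon\Big)\ \le\ \frac{N(\varepsilon,\delta)}{\log(1/\delta)}\ \le\ \Phi\Big(K\Lambda,\,C_\alpha\lambda,\frac{\varepsilon}{C_\alpha}\Big). \tag{6}$$
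*The same two expressions bound the least deterministic budget for root mean squared (RMS) error $\varepsilon$. The lower bounds also hold for expected budgets, already on finite models with deterministic rewards in $[-1,1]$ and backups of the form (4). All statements hold for a prescribed $V^\star(s)$ as well.*

**Corollary 2.** *Fix $\alpha$, and let $\varepsilon,\delta$ be as in Theorem 1.*

*(a) Fixed curvature. For fixed $\lambda$, equation (1) holds uniformly in $K\ge2$, $\varepsilon$ and $\delta$. If $K\ge1$ is also fixed, then $N(\varepsilon,\delta)=\Theta(\varepsilon^{-2}\log(1/\delta))$.*

*(b) Strong curvature. There is $c>0$ such that, uniformly in $K\ge2$, $\lambda\ge1$ and $\varepsilon\le c/(K\lambda)$,*
$$N(\varepsilon,\delta)=\varepsilon^{-2}\log(1/\delta)\cdot K^{\log_{1/\alpha}\lambda+\log_2\log K+O(1)}\,\lambda^{O(\log\log 3K)}.$$

*(c) Weak curvature. Fix $\delta$ and $u,v>0$ with $v/u\notin\{1,3,7,15,\dots\}$. If $\lambda=K^{-u}$ and $\varepsilon=K^{-v}$, then*
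$$\lim_{K\to\infty}\frac{\log N(\varepsilon,\delta)}{\log K}=2v+\max\{j-2u(2^j-1):\ j\ge0,\ u(2^j-1)<v\}.$$

The $O(\cdot)$ terms in exponents may have either sign. By (c), the actions contribute nothing to the exponent at any accuracy precisely when $u\ge1/2$.

Sections 4 and 5 prove the upper bound, and Section 6 proves the lower bound. Appendix C derives the corollary. The statement for $V^\star$ needs no separate argument. An added zero-reward pair leading to $s$ has action value $\alpha V^\star(s)$, and the roots of our hard instances have backup $q_1$.

Below, $C\ge1$ denotes a changing quantity bounded by a universal power of $1/[\alpha(1-\alpha)]$. Numerical constants qualify because $\alpha(1-\alpha)\le1/4$. The function $\Phi$ is nondecreasing in $k$ and $\lambda$, and $\varepsilon^2\Phi$ is nonincreasing in $\varepsilon$. In particular, a factor $C$ outside $\Phi$ can be absorbed by rescaling its last argument.

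## 4 Averaged tangents and their differences

We approximate $Q^\star$ by the solutions of a sequence of linear equations, and then sample the difference between consecutive solutions directly. Every call to a routine uses fresh randomness. Every moment and cost bound is uniform over its starting state or pair.

### 4.1 From an anchor to a linear equation

An *anchor of accuracy $h$* is a routine that, at any state $s$, returns a vector $\widehat q$ with $\mathbb E\|\widehat q-Q^\star_s\|^4\le h^4$. Two lemmas, proved in Appendix A, supply anchors.

**Lemma 3 (Medians).** *Let $z\in\mathbb R^K$. Suppose that for each $a$ we can sample $X_a$ with $\mathbb E(X_a-z_a)^2\le u^2$. Coordinatewise medians, using $W=K(5+2\lceil\log_4K\rceil)\le7K\mathcal L$ samples in total, give $\widehat z$ with $\mathbb E\|\widehat z-z\|^4\le(5u)^4$.*

**Lemma 4 (Coarse anchors).** *For each integer $n\ge0$, there is an anchor of accuracy $H\alpha^n$ that makes at most $(CK\mathcal L^3)^{n+1}$ queries.*

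Set
$$h_0=\min\Big\{H,\frac{\alpha}{20H\lambda}\Big\},\qquad h_m=2^{-m}h_0.$$
Suppose an anchor $\widehat q_m$ of accuracy $h_m$ has been chosen. Its averaged tangent
$$\bar\ell_{m,s}(y)=\mathbb E\,\ell_{s,\widehat q_m(s)}(y)$$
is affine, with a slope $\bar g_{m,s}$ of $\ell_1$-norm at most one. Since $|\ell_{s,q}(0)|\le2\|q\|$, its intercept is uniformly bounded. Let $Q_m$ be the bounded solution of the $\alpha$-contractive linear equation
$$Q_m(s,a)=\mathbb E[r+\alpha\bar\ell_{m,S'}(Q_m(S',\cdot))\mid s,a].$$
By (2), $|\bar\ell_{m,s}(Q_s^\star)-F_s(Q^\star_s)|\le\lambda h_m^2/2$. Contraction gives
$$\|Q_m-Q^\star\|\le H\lambda h_m^2/2\le h_m/40. \tag{7}$$

Define $(P_mf)(s,a)=\mathbb E[\bar g_{m,S'}\cdot f(S',\cdot)\mid s,a]$, an operator of norm at most one, and put $Q_{-1}=0$. Subtracting consecutive equations gives $Q_m-Q_{m-1}=d_m+\alpha P_m(Q_m-Q_{m-1})$, where
$$d_0(s,a)=\mathbb E[r+\alpha\bar\ell_{0,S'}(0)\mid s,a],$$
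$$d_m(s,a)=\alpha\,\mathbb E[(\bar\ell_{m,S'}-\bar\ell_{m-1,S'})(Q_{m-1}(S',\cdot))\mid s,a]\qquad(m\ge1).$$
Consequently
$$Q_m-Q_{m-1}=\sum_{i\ge0}\alpha^iP_m^id_m. \tag{8}$$

### 4.2 Adjacent levels and the increment estimate

To *sample from* $g\in\mathbb R^K$, draw $A$ with probability $|g_A|/\|g\|_1$ and attach the weight $w=\|g\|_1\operatorname{sgn}g_A$. If $g=0$, take $A=1$ and $w=0$. In either case $\mathbb E[wy_A]=g\cdot y$.

**Routine $\Delta_m(s,a)$.**

1. Draw $J$ with $\Pr(J=i)=(1-\alpha)\alpha^i$ for $i\ge0$.
2. Repeat $J$ times: query the current pair to obtain $S'$, sample $(A,w)$ from $\nabla F_{S'}(\widehat q_m(S'))$, and move to $(S',A)$. Let $w_*$ be the product of these weights.
3. Query the current pair to obtain $(r,x)$, and draw $q=\widehat q_m(x)$.
4. If $m=0$, set $Y=r+\alpha\ell_{x,q}(0)$. Otherwise, draw $q'=\widehat q_{m-1}(x)$ and sample $(A,w)$ from $\nabla F_x(q)-\nabla F_x(q')$. Obtain an unbiased estimate $X$ of $Q_{m-1}(x,A)$ with variance at most $h_m^2$, and set
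$$Y=\alpha\,[F_x(q)-\ell_{x,q'}(q)+w(X-q_A)].$$
5. Return $Hw_*Y$.

Step 4 needs an unbiased estimate at only one action. All $K$ actions are examined only inside anchors, where bias is allowed. This distinction produces the correct power of $K$.

**Lemma 5.** *We have $\mathbb E\Delta_m=Q_m-Q_{m-1}$ and $\mathbb E\Delta_m^2\le\sigma_m^2$, where $\sigma_0=5H^2$ and $\sigma_m=32H\lambda h_m^2$ for $m\ge1$. If the anchors used have expected cost at most $a_m$, with $a_m\ge1$, then the expected cost of $\Delta_m$ is at most $3Ha_m$ plus that of $X$.*

*Proof.* For $m=0$, we have $\|Y\|_{L^2}\le1+2(H+h_0)\le5H$.

For $m\ge1$, put $D=\|q-q'\|$ and $e=\|q-Q_x^\star\|$. Then $\|D\|_{L^4}\le3h_m$ and $\|e\|_{L^4}\le h_m$. Given $x,q,q',A$, the conditional $L^2$-norm of $X-q_A$ is at most $2h_m+e$, by (7). Conditions (2) and (3), with the Cauchy–Schwarz inequality, yield
$$\|Y\|_{L^2}\le\tfrac\lambda2(3h_m)^2+3\lambda(3h_m)(3h_m)\le32\lambda h_m^2.$$
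Since $|w_*|\le1$, the second-moment bounds follow.

The identity
$$(\ell_{x,q}-\ell_{x,q'})(y)=F_x(q)-\ell_{x,q'}(q)+(\nabla F_x(q)-\nabla F_x(q'))\cdot(y-q)$$
shows that, given the pair queried in step 3, the mean of $Y$ is the value of $d_m$ at that pair. For $m=0$ this holds by definition. Each weighted move in step 2 applies $P_m$ in expectation. As $H\Pr(J=i)=\alpha^i$, equation (8) gives the mean of $\Delta_m$.

Finally, $\mathbb E(J+1)=H$, and each of the $J+1$ stages uses one query and at most two anchors. ∎

## 5 Allocation, cost recursion, and confidence

We now build the anchors and unbiased estimates that the routine requires, and compare their cost with $\Phi$.

### 5.1 The multilevel construction

If $h_0=H$, use the zero vector as $\widehat q_0$ and set $a_0=1$. Otherwise use Lemma 4 with the least $n$ such that $H\alpha^n\le h_0$, and set $a_0=(CK\mathcal L^3)^{n+1}$. This defines $\Delta_0$, with expected cost at most $b_0=3Ha_0$.

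Suppose $\Delta_0,\dots,\Delta_m$ are defined, with expected costs at most $b_0,\dots,b_m$. For $v>0$, put
$$S_m=\sum_{j=0}^m\sigma_j\sqrt{b_j},\qquad n_j=\frac{S_m\sigma_j}{v^2\sqrt{b_j}},\qquad U_m(v)=\sum_{j=0}^m\frac1{n_j}\sum_{i=1}^{N_j}\Delta_j^{(i)}.$$
Here the $N_j$ are independent Poisson variables with means $n_j$, and all copies are independent. By Lemma 5 and the variance formula for a compound Poisson sum,
$$\mathbb EU_m(v)=Q_m,\qquad\operatorname{Var}U_m(v)\le\sum_j\frac{\sigma_j^2}{n_j}=v^2,\qquad\mathbb E\operatorname{Cost}(U_m(v))\le\frac{S_m^2}{v^2}. \tag{9}$$

For $u>0$, let $m(u)$ be the least $m\ge0$ with $H\lambda h_m^2\le u$. Once level $m(u)$ is available, define
$$\mathcal E(u)=U_{m(u)}(u/2),\qquad \Sigma(u)=S_{m(u)}.$$
By (7) and (9), $\mathcal E(u)$ estimates $Q^\star$ with RMS error at most $u$ and expected cost at most $4\Sigma(u)^2/u^2$.

To construct level $m\ge1$, put $u_m=h_m/5$. Since $H\lambda h_{m-1}^2\le h_{m-1}/20\le u_m$, we have
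$$m(u_m)\le m-1. \tag{10}$$
Thus $\mathcal E(u_m)$ is already available. Apply Lemma 3 to it to obtain $\widehat q_m$, and use $U_{m-1}(h_m)$ for $X$. The resulting cost bounds are
$$a_m=100W\,\Sigma(u_m)^2/h_m^2,\qquad b_m=3Ha_m+S_{m-1}^2/h_m^2. \tag{11}$$
The sequence $a_m$ is nondecreasing. For its first step, use $S_0^2=75H^5a_0$ and $h_1\le H$. Hence $a_m$ bounds the cost of both anchors in $\Delta_m$, and the induction is complete.

### 5.2 Solving the cost recursion

Set
$$\nu=100H\lambda,\qquad B=280\sqrt{HW},\qquad y_0=u_1=h_0/10,\qquad y_{i+1}=\nu y_i^2.$$
Then $\nu y_0\le\alpha/2$, so the $y_i$ decrease to zero.

**Lemma 6.** *For $0<u\le y_0$,*
$$\Sigma(u)\le5S_0\sum_{i:\,y_i\ge u}B^i\,\frac{y_i}{y_0}.$$

*Proof.* For $m\ge1$ we have $\sigma_m=1.6\,\nu u_mh_m$. Equation (11) therefore gives
$$S_m\le(1+1.6\,\nu u_m)S_{m-1}+16\sqrt{3HW}\,\nu u_m\Sigma(u_m).$$
Because $\sum_{m\ge1}\nu u_m=2\nu y_0\le1$, the product of all the factors $1+1.6\,\nu u_m$ is at most $e^{1.6}<5$. Hence
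$$\Sigma(u)\le5S_0+\frac B2\sum_{j=1}^{m(u)}\nu u_j\,\Sigma(u_j). \tag{12}$$

Induct on $m(u)$. The case $m(u)=0$ is immediate. By (10), the induction hypothesis applies to every $\Sigma(u_j)$ in (12), and gives
$$\frac{\Sigma(u)}{5S_0}\le1+\frac B2\sum_{i\ge0}B^i\frac{y_i}{y_0}\sum_{\substack{1\le j\le m(u)\\u_j\le y_i}}\nu u_j.$$
The inner sum is geometric and is at most $2\nu y_i$. Each of its indices satisfies $\nu u_j^2=H\lambda h_{j-1}^2>u$, so it is empty unless $y_{i+1}>u$. The contribution of index $i$ is thus at most $B^{i+1}y_{i+1}/y_0$, and it vanishes unless $y_{i+1}>u$. ∎

**Proposition 7.** *For $0<u\le1/10$, RMS error $u$ is attainable at expected cost at most $\Phi(CK\mathcal L^3,C\lambda,u/C)$.*

*Proof.* Put $\rho=H/\alpha^2$ and $\mu=200H^2\lambda/\alpha^3$, and write $t_j=t_j(\mu)$.

First suppose $h_0<H$. For $h\in[y_0,H)$, let $n$ be least with $H\alpha^n\le h$. Then $\alpha^n>\alpha h/H$, which implies $\mu\alpha^n>1$. Hence
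$$t_{n+1}=\alpha^{n+1}\ge h/\rho. \tag{13}$$

If $u>y_0$, then necessarily $h_0<H$, and we use a coordinate of the anchor of Lemma 4 at accuracy $u$. By (13) with $h=u$, its cost $(CK\mathcal L^3)^{n+1}$ is at most $\Phi(CK\mathcal L^3,\mu,u/\rho)$.

Now let $u\le y_0$, and use $\mathcal E(u)$. There is an index $p$ such that
$$y_0\le\rho t_p,\qquad a_0/y_0^2\le100\,(CK\mathcal L^3)^p. \tag{14}$$
If $h_0=H$, take $p=0$. Otherwise take $p=n+1$ from (13) with $h=h_0$. In that case $y_0\ge\alpha^p/10$, and the factor $\alpha^{-2p}$ is absorbed into $C^p$.

The map $f(t)=\alpha t\min\{1,\mu t\}$ is increasing. Since $\nu y_i\le\alpha$ and $\nu\le\alpha\mu/\rho$, we have $y_{i+1}\le\rho f(y_i/\rho)$. By induction, $y_i\le\rho t_{p+i}$ for all $i$.

The sum in Lemma 6 is at most twice the maximum of $(2B)^iy_i/y_0$ over the same indices. Also $4B^2\le CK\mathcal L$. Using (14), we obtain
$$\frac{4\Sigma(u)^2}{u^2}\le\frac{Ca_0}{y_0^2u^2}\max_{i:\,y_i\ge u}(4B^2)^iy_i^2\le C\,\Phi(CK\mathcal L^3,\mu,u/\rho).\qquad∎$$

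### 5.3 Confidence under a deterministic budget

Run the estimator of Proposition 7 with $u=\varepsilon/4$. Stop and output zero if it is about to exceed 16 times its expected-cost bound. By Markov's and Chebyshev's inequalities, the result is within $\varepsilon$ of $Q^\star(s,a)$ with probability at least $7/8$.

Take the median of $n$ independent stopped runs, where $n$ is the least odd integer with $n\ge4\log(1/\delta)$. Hoeffding's inequality bounds the failure probability by $e^{-9n/32}\le\delta$. This proves the upper bound in (6). Appendix B obtains the RMS guarantee with a deterministic budget of the same order.

## 6 Secret sharing and the lower bound

We hide a bit in an action value so that many queries are needed to learn anything about it. Every model in this section has an absorbing state with zero rewards. Unspecified actions give reward zero and lead to that state, and unspecified backups are $F(q)=q_1$.

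### 6.1 From hidden bits to estimation cost

An *$(h,T)$-encoding* consists of a finite tree of states below an entry pair, together with two laws $\mathsf P_0,\mathsf P_1$ for the rewards at its *terminal pairs*. These rewards are drawn once and are then deterministic. Terminal pairs lead to the absorbing state, and everything other than their rewards is known. All rewards lie in $[-1,1]$, the laws have finite support, and all backups have the form (4). We require:

- Under $\mathsf P_\xi$, the action value of the entry pair equals $\xi h$ almost surely.
- Every set of fewer than $T$ terminal rewards has the same joint law under $\mathsf P_0$ and $\mathsf P_1$.

We call $h$ the amplitude. For $0<h\le1$, a single terminal pair with reward $\xi h$ is an $(h,1)$-encoding.

**Lemma 8.** *Suppose an $(h,T)$-encoding exists, with $T\ge1$. If $\varepsilon\le\alpha h/8$ and $\delta\le1/4$, then every $(\varepsilon,\delta)$-accurate algorithm has worst-case expected cost*
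$$N\ge\frac T{384}\Big(\frac{\alpha h}{\varepsilon}\Big)^2\log(1/\delta).$$

*Proof.* Let the first action at the root give reward zero and move uniformly to one of $M$ states. The first action at state $i$ is the entry pair of an independent encoding of a bit $\xi_i$. Under two hypotheses, the bits are independent Bernoulli variables with means $1/2\pm p$, where $p=2\varepsilon/(\alpha h)\le1/4$.

The root action value is $\alpha hM^{-1}\sum_i\xi_i$. For large $M$, it lies strictly within $\varepsilon$ of $\alpha h/2\pm2\varepsilon$, except with probability $\delta/3$. Comparing the estimate with $\alpha h/2$ therefore gives a test with both errors at most $\delta'=4\delta/3\le1/3$. By data processing, the relative entropy between the two transcript laws is at least
$$(1-2\delta')\log\frac{1-\delta'}{\delta'}\ge\frac13\log\frac1{2\delta}\ge\frac16\log\frac1\delta.$$

For an upper bound on this entropy, condition on the algorithm's seed and on the randomness that drives the known transitions. Both are independent of the terminal rewards. The algorithm becomes a decision tree on these rewards, and each query reads at most one of them. Enlarge the transcript by disclosing $\xi_i$ just before the $\lceil T\rceil$-th distinct terminal reward of copy $i$ is read.

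The likelihood of any history factors over the copies. Before disclosure, the factor of copy $i$ does not depend on $\xi_i$. It follows that every reward read, before or after disclosure, has the same conditional law under both hypotheses. It also follows that a bit still has its prior law when it is disclosed. Each disclosure contributes
$$2p\log\frac{1+2p}{1-2p}\le16p^2$$
to the chain rule, and the expected number of disclosures is at most $N/T$. Hence $16p^2N/T\ge\frac16\log(1/\delta)$. ∎

### 6.2 One layer of sharing

**Lemma 9.** *Let $b\ge16$ be a power of two, let $d\ge1$ be an integer, and put $n=bd$. Over the field $\mathbb F$ with $b^2$ elements, there are a linear code $\mathcal C\subset\mathbb F^n$ and a word $w$ such that:*

1. *any $d$ coordinates of a uniform codeword are independent and uniform;*
2. *$w$ agrees with each codeword in fewer than $4d$ positions.*

*Proof.* Choose $g_1,\dots,g_n\in\mathbb F^{2d}$ in turn, each outside the span of any $d-1$ or fewer predecessors. This is possible because the number of excluded vectors is at most
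$$\binom n{d-1}b^{2(d-1)}\le(eb)^db^{2d}<b^{4d}.$$
Any $d$ of the chosen vectors are linearly independent. The code $\mathcal C=\{(z\cdot g_i)_{i\le n}:z\in\mathbb F^{2d}\}$ therefore has the first property.

A uniform word agrees with some codeword in at least $4d$ positions with probability at most
$$b^{4d}\binom n{4d}b^{-8d}\le(e/4)^{4d}<1.$$
So a suitable $w$ exists. ∎

**Lemma 10.** *Let $h,\eta,\kappa\in(0,1]$, and put $\theta=(\eta/20)^3$. Suppose $\theta K\ge1$ and $\kappa\le\theta\lambda h$. Then an $(h,T)$-encoding yields an $(\alpha\kappa e^{-\eta}h,\ \theta KT)$-encoding.*

*Proof.* Choose a power of two $b\in[10/\eta,20/\eta)$, so that $b\ge16$ and $\theta\le b^{-3}$. Apply Lemma 9 with $d=\lfloor K/b^3\rfloor\ge1$.

*Construction.* Create a state $x$, and label $b^3d\le K$ of its actions by the pairs $(i,z)\in\{1,\dots,n\}\times\mathbb F$. To encode $\xi=1$, draw $y$ uniformly from $\mathcal C$. To encode $\xi=0$, draw it uniformly from $w+\mathcal C$. Given $y$, make action $(i,z)$ the entry pair of an independent $(h,T)$-encoding of the bit $\mathbf 1\{y_i=z\}$. Writing $\mathbf 1_y$ for the vector of these bits, we have $Q^\star_x=h\mathbf 1_y$.

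Let $\bar\pi$ be uniform on the labelled actions. Give $x$ the backup (4) with
$$\Pi=\operatorname{conv}\{\pi_c:c\in\mathcal C\},\qquad\pi_c=(1-\kappa)\bar\pi+\kappa\mathbf 1_c/n.$$
The average of the $\pi_c$ is $\bar\pi$. Hence $\bar\pi\in\Pi$ and
$$F_x(q)=\max_{\pi\in\Pi}\{\pi\cdot q-\lambda^{-1}\mathrm{KL}(\pi\|\bar\pi)\}.$$

*Values.* Adding a codeword to the labels permutes the actions and preserves both $\Pi$ and $\bar\pi$. Thus $F_x(h\mathbf 1_y)$ is constant on each coset of $\mathcal C$. Denote its value by $v_1$ on $\mathcal C$ and by $v_0$ on $w+\mathcal C$. Both values lie in $[0,h]$.

For $y\in\mathcal C$, use the policy $\pi_y$. Its divergence satisfies $\mathrm{KL}(\pi_y\|\bar\pi)\le\chi^2(\pi_y\|\bar\pi)\le\kappa^2b^2$. Since $\kappa\le\lambda h/b^3$,
$$v_1\ge(1-\kappa)h/b^2+\kappa h-\kappa h/b.$$
A word in $w+\mathcal C$ agrees with each codeword on less than a fraction $4/b$ of the positions. Dropping the nonnegative penalty gives
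$$v_0\le(1-\kappa)h/b^2+4\kappa h/b.$$
Therefore $v_1-v_0\ge\kappa h(1-5/b)\ge\kappa h(1-\eta/2)\ge\kappa e^{-\eta}h$.

Let the new entry pair move to $x$ with probability $\varrho=\kappa e^{-\eta}h/(v_1-v_0)$, and otherwise to the absorbing state. Give it the known reward $-\alpha\varrho v_0\in[-1,0]$. Its action value is $\alpha\varrho(v_\xi-v_0)=\xi\alpha\kappa e^{-\eta}h$.

*Secrecy.* Fix a set of fewer than $\theta KT$ terminal rewards. Since $\theta K<d+1$, at most $d$ of the child encodings contain $T$ or more of them. The bits of those children depend on at most $d$ coordinates of $y$, and these coordinates are uniform on either coset. Given $y$, the children are independent, and the selected rewards of every other child have a law that does not depend on its bit. The joint law of the whole set therefore does not depend on $\xi$. ∎

### 6.3 Following the sequence of scales

The remaining task is to keep the losses $e^{-\eta}$ from accumulating. Put
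$$\zeta=\frac{1-\alpha}3,\qquad k_0=\Big(\frac{\zeta}{20\mathcal L}\Big)^3K,\qquad\mu=\frac{\alpha^4}{e^2}\Big(\frac\zeta{20}\Big)^3\lambda,$$
and write $t_j=t_j(\mu)$. We use the inequalities $e^{-\zeta}\ge\alpha$ and $\zeta\sum_{r\ge1}\alpha^{r/3}\le1$. The second follows from $\alpha^{1/3}\le1-\zeta$.

**Proposition 11.** *If $k_0\ge1$, then for each $j\ge0$ there is an $(\alpha t_j/e,\,T)$-encoding with $T\ge\max\{1,(k_0/e)^j\}$.*

*Proof.* Every application of Lemma 10 below has $\eta\ge\zeta/\mathcal L$. It therefore satisfies $\theta K\ge k_0\ge1$ and multiplies $T$ by at least $k_0$. Let $n$ be the number of indices $r\in\{0,\dots,j-1\}$ with $\mu t_r>\alpha$. These are the first $n$ indices. Set $i=n-\lfloor n/\mathcal L\rfloor$.

*First phase.* Start from a single terminal pair. For $r=i,i-1,\dots,1$, in that order, apply Lemma 10 with
$$\kappa=1,\qquad\eta_r=\zeta/\mathcal L+\zeta\alpha^{r/3}\le1.$$
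These steps multiply the amplitude by
$$\alpha^ie^{-\sum_r\eta_r}\ge e^{-1}\alpha^{i+n/\mathcal L}\ge\alpha^{n+1}/e\ge\alpha t_n/e.$$
We can thus choose the initial amplitude in $(0,1]$ so that the final one equals $\alpha t_n/e$.

We must check the curvature condition at each step. If there is any step, then $n\ge1$ and $t_n\ge\alpha^2t_{n-1}\ge\alpha^3/\mu$. The amplitude $h$ entering step $r$ is at least $\alpha^{-r}\alpha t_n/e$. Hence
$$\Big(\frac{\eta_r}{20}\Big)^3\lambda h\ge\Big(\frac\zeta{20}\Big)^3\frac{\lambda\alpha^4}{e\mu}=e\ge\kappa.$$

*Second phase.* For $r=n,\dots,j-1$, the current amplitude is $h=\alpha t_r/e$, and $\mu t_r\le\alpha$. Apply Lemma 10 with $\eta=\zeta$ and $\kappa=e^\zeta\mu t_r\le1$. The definition of $\mu$ gives $\kappa\le(\zeta/20)^3\lambda h$. The new amplitude is $\alpha\mu t_rh=\alpha t_{r+1}/e$.

The two phases contain at least $j(1-1/\mathcal L)$ steps in total. Since $k_0^{1/\mathcal L}\le K^{1/\mathcal L}\le e$, they give $T\ge(k_0/e)^j$. ∎

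*Proof of the lower bound in Theorem 1.* Put $\varepsilon'=20e\varepsilon/\alpha^2$, which is at most one when $c_0$ is large enough. If $k_0\ge1$, apply Proposition 11 and Lemma 8 to each $j$ with $t_j\ge\varepsilon'$. This gives
$$N\ge\Phi(k_0/e,\mu,\varepsilon')\log(1/\delta).$$
If $k_0<1$, the maximum defining this value of $\Phi$ is attained at $j=0$, and the same bound follows from the $(\alpha/e,1)$-encoding. The monotonicity properties of $\Phi$ now give the left side of (6).

An estimator with RMS error $\varepsilon$ is $(2\varepsilon,1/4)$-accurate. The RMS lower bound follows after enlarging $c_0$. ∎

## 7 Limits and open questions

The two sides of (6) differ in their arguments, and these differences are raised to a power. For fixed curvature they produce the factor $K^{O(1)}$ in (1). For bounded $K$ and large $\lambda$ they leave a power of $\lambda$ undetermined. As $\alpha\uparrow1$ the theorem remains valid, but its lower bound exceeds the mean-estimation rate only when $K$ is larger than a fixed power of $H$. Sharp horizon dependence with few actions is not settled here.

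The lower bound is a worst case over backups. It uses polytopes with many vertices and makes no claim about the unconstrained soft maximum. It would be useful to know which policy constraints permit a cost polynomial in $K$. Our constants are not optimized, and we report no experiments.

## References

Anonymous (2027). Nearly quadratic query complexity for smooth Bellman fixed points. Submission to ICLR 2027.

C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse (2025). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Applied Mathematics & Optimization* 91:26. arXiv:2303.03390.

D. Belomestny (2026a). The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

D. Belomestny (2026b). When does noise make optimal planning easier? arXiv:2612.32437.

J. Benaloh and J. Leichter (1988). Generalized secret sharing and monotone functions. *CRYPTO*.

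S. Bubeck and R. Munos (2010). Open loop optimistic planning. *COLT*.

T. Dam (2026). Second-order smooth planning with optimal-transport Bellman smoothing. arXiv:2609.06484.

M. Geist, B. Scherrer, and O. Pietquin (2019). A theory of regularized Markov decision processes. *ICML*.

M. B. Giles (2015). Multilevel Monte Carlo methods. *Acta Numerica* 24:259–328.

J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko (2019). Planning in entropy-regularized Markov decision processes and games. *NeurIPS*.

S. Kakade and J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.

M. Kearns, Y. Mansour, and A. Y. Ng (1999). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *IJCAI*.

O. V. Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35:454–466.

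J. L. Massey (1993). Minimal codewords and secret sharing. *Sixth Joint Swedish–Russian Workshop on Information Theory*.

M. Meunier, C. Reisinger, and Y. Zhang (2025). Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.

Y. Nesterov (2005). Smooth minimization of non-smooth functions. *Mathematical Programming* 103:127–152.

S. P. Nguyen (2026). Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

M. L. Puterman and S. L. Brumelle (1979). On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research* 4:60–69.

C.-H. Rhee and P. W. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* 63:1026–1043.

A. Shamir (1979). How to share a secret. *Communications of the ACM* 22:612–613.

Y. Syed and G. Wang (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.

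R. R. Varshamov (1957). Estimate of the number of signals in error correcting codes. *Doklady Akademii Nauk SSSR* 117:739–741.

## Supplementary material

## A Medians and coarse anchors

### A.1 Proof of Lemma 3

Put $m=3+\lceil\log_4K\rceil$, and let $\widehat z_a$ be the median of $2m-1$ independent copies of $X_a$. The median can miss $z_a$ by more than $yu$ only if at least $m$ copies do. For $y\ge4$, Chebyshev's inequality and a union bound give
$$\Pr(\|\widehat z-z\|>yu)\le K(4/y^2)^m\le64y^{-6}.$$
Therefore
$$\mathbb E\|\widehat z-z\|^4\le u^4\Big(256+\int_4^\infty256\,y^{-3}\,dy\Big)=264u^4<(5u)^4.\qquad∎$$

### A.2 Proof of Lemma 4

We insert medians into the recursion of Beck et al. (2025). Set
$$\gamma=\alpha^{1-1/(2\mathcal L)},\qquad M=\big\lceil(25/(\gamma-\alpha))^2\big\rceil,\qquad\vartheta=\frac1{\gamma\sqrt M}.$$
Then $\alpha/\gamma+25\vartheta\le1$. Also $\gamma-\alpha\ge\alpha(1-\alpha)/(2\mathcal L)$, so $M\le C\mathcal L^2$.

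Define vector routines $Z_n$, starting from $Z_0=0$. For $n\ge1$, a scalar sample $X_n(s,a)$ is the sum of the following independent averages, each based on fresh queries at $(s,a)$:

- the average of $M^n$ rewards;
- for each $1\le j<n$, the average of $M^{n-j}$ copies of $\alpha[F_{S'}(Z_j(S'))-F_{S'}(Z_{j-1}(S'))]$.

The two terms of a difference share their successor $S'$. Let $Z_n(s)$ be the vector of medians of $X_n(s,\cdot)$ from Lemma 3.

Let $e_n=\sup_s(\mathbb E\|Z_n(s)-Q_s^\star\|^4)^{1/4}$. We show by induction that $e_n\le H\gamma^n$, which is clear for $n=0$. The expectations telescope to
$$\mathbb EX_n(s,a)=\mathbb E[r+\alpha F_{S'}(Z_{n-1}(S'))],$$
so the bias of $X_n$ is at most $\alpha e_{n-1}$. For $j<n$, the induction hypothesis gives $\alpha(e_j+e_{j-1})\le2H\gamma^j$. The standard deviation of $X_n$ is thus at most
$$M^{-n/2}+\sum_{j=1}^{n-1}2H\gamma^jM^{-(n-j)/2}\le5\vartheta H\gamma^n.$$
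Apply Lemma 3 with $z=\mathbb EX_n(s,\cdot)$. It gives $e_n\le H\gamma^n(\alpha/\gamma+25\vartheta)\le H\gamma^n$.

The deterministic cost $T_n$ of $Z_n$ satisfies $T_0=0$ and
$$T_n\le W\Big[M^n+\sum_{j=1}^{n-1}M^{n-j}(1+T_j+T_{j-1})\Big].$$
If $T_j\le(4WM)^j$ for $j<n$, then $T_n\le3WM^n\sum_{j=0}^{n-1}(4W)^j\le(4WM)^n$.

For accuracy $H\alpha^n$, run $Z_{n'}$ with
$$n'=\Big\lceil\frac n{1-1/(2\mathcal L)}\Big\rceil\le n+1+\frac n{\mathcal L}.$$
We have $4WM\le CK\mathcal L^3$ and $(K\mathcal L^3)^{1/\mathcal L}\le e^3$. The cost is therefore at most $(CK\mathcal L^3)^{n+1}$, after enlarging $C$. ∎

## B RMS accuracy with a deterministic budget

We combine estimates at several accuracies, in the manner of Lepski (1990). Let $P=\Phi(CK\mathcal L^3,C\lambda,\varepsilon/C)$. For $v\in[\varepsilon,H]$, apply Section 5.3 at tolerance $\min\{v,1/4\}$. Because $\varepsilon^2\Phi$ is nonincreasing in $\varepsilon$, accuracy $v$ with failure probability $\delta$ has deterministic cost at most $C(\varepsilon/v)^2P\log(1/\delta)$.

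Let $I$ be least with $2^I\varepsilon\ge H$. For $0\le i<I$, compute an estimate $\widehat Q_i$ with accuracy $2^i\varepsilon$ and failure probability $8^{-i-1}$. The total budget is at most $CP\sum_i(i+1)4^{-i}$, which is of the required order. Put $z_I=0$. For $i=I-1,\dots,0$, let $z_i$ be the projection of $\widehat Q_i$ onto
$$[z_{i+1}-2^{i+1}\varepsilon,\ z_{i+1}+2^{i+1}\varepsilon].$$
Output $z_0$.

Let $J\in\{0,\dots,I\}$ be least such that all estimates with indices $J\le i<I$ succeed. Then $\Pr(J=j)\le8^{-j}$. Projection onto an interval containing $Q^\star(s,a)$ does not increase the error, so downward induction gives $|z_J-Q^\star(s,a)|\le2^J\varepsilon$. The remaining projections give $|z_0-z_J|\le2^{J+1}\varepsilon$. Hence
$$\mathbb E|z_0-Q^\star(s,a)|^2\le9\varepsilon^2\sum_{j\ge0}4^j8^{-j}=18\varepsilon^2.$$
Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof of Theorem 1. ∎

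## C Proof of Corollary 2

On the two sides of (6), the arguments of $\Phi$ are $k=K\Lambda^{\pm1}$, $\mu=C_\alpha^{\pm1}\lambda$ and $C_\alpha^{\mp1}\varepsilon$. Write $t_j=t_j(\mu)$. Let $n$ be the first index with $\mu t_n\le1$, and put $z=\alpha\mu t_n\le\alpha$. Then
$$t_j=\alpha^j\quad(j\le n),\qquad t_{n+i}=\alpha^nz^{2^i-1}\quad(i\ge0). \tag{15}$$
In particular, $\sup_jk^jt_j^2$ is finite. This proves the fixed-$K$ statement in (a).

In (a), the numbers $n$ and $z$ are constants. In (b), $n=\log_{1/\alpha}\lambda+O(1)$, and $z$ stays in a fixed compact subinterval of $(0,1)$. In both cases,
$$\log(k^{n+i}t_{n+i}^2)=(n+i)\log K-2(2^i-1)\log(1/z)+O\big((n+i)\log\log3K\big). \tag{16}$$
Put $D=\log_2\log K$, and note that $|D|\log\log3K=O(\log K)$. Increasing $i$ beyond $D$ adds at most $O((i-D)\log K)$ to the positive terms, while the negative term is of order $2^{i-D}\log K$. Every value of (16) is therefore at most
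$$(n+D)\log K+O(\log K+n\log\log3K). \tag{17}$$
The indices $j<n$ obey the same bound. Conversely, any $i\ge0$ with $i=D+O(1)$ attains (17) within its error term.

For (b), choose such an $i$ with $z^{2^i-1}\ge1/K$. By (15), the index $n+i$ is admissible in $\Phi$ when $\varepsilon\le c/(K\lambda)$. Substituting the value of $n$ into (17) proves the claim.

For (a), the largest admissible index is $\log_2\log(1/\varepsilon)+O(1)$. If $K\le1/\varepsilon$, some index $D+O(1)$ is admissible, and (17) gives (1). If $K>1/\varepsilon$, every admissible index $j$ has $2^j=O(\log K)$. Then $\log(k^jt_j^2)=j\log K+O(\log K)$, and the largest admissible index gives (1).

For (c), we have $n=0$ for large $K$. Hence $t_j=K^{-u(2^j-1)+o(1)}$ for each fixed $j$, and $k=K^{1+o(1)}$. On both sides of (6), the admissible indices are eventually exactly those with $u(2^j-1)<v$. Taking logarithms in (5) gives the limit. ∎
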